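# Periodic spurious change-points in high dimension and their removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-invariant change-point procedures divide each variable by an estimate of its standard deviation, often built from moving ranges. The Schwarz-type criterion of Wang, Zou, Wang and Yin does so, and its theory requires the dimension $p$ to be of smaller order than $n^2$. We determine what the criterion does beyond this point. The noise follows an i.i.d. sub-Gaussian linear model whose correlation matrix has bounded spectrum, and $\log p=O(n^{1-\nu})$ for some $\nu>0$. If $p/n^2\to\infty$ and the penalty per change-point is $p+\gamma p/n$ with $0<\gamma<3$, the unrestricted minimizer cuts pure noise into a periodic pattern. Apart from a discrete set of values of $\gamma$, we obtain the period explicitly, and it does not depend on the noise distribution. Only $O_p(1+n^3/p)$ segments break the pattern, and for period two and $p=o(n^3)$ we find their exact asymptotic number. We then propose a criterion that standardizes by pooled variances and uses moving ranges in the penalty. When the standardized means have bounded range, it is consistent in all the dimensions considered, for any number of change-points, at signal energy of order $\sqrt{p\log n}+\log n$.

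*Keywords:* Difference-based variance estimator; dynamic programming; phase transition; scale invariance; Schwarz's criterion; ultra-high dimension.

Mathematics Subject Classification 2020: 62H12, 62H15

## 1. Introduction

When many variables are recorded over time, they seldom share a unit of measurement. A procedure that looks for common change-points should therefore be unaffected by rescaling individual variables. The usual device is to divide each variable by an estimated standard deviation. Each estimate is accurate, but the small biases that the estimates cause are summed over all the variables.

Consider the mean-change model

$$\mathbf X_i=\boldsymbol\mu_k+\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_i,\qquad \tau^*_{k-1}<i\le\tau_k^*,\quad k=1,\dots,K+1,\tag{1}$$

where $\mathbf X_i\in\mathbb R^p$, $0=\tau_0^*<\dots<\tau^*_{K+1}=n$ and $\boldsymbol\mu_k\ne\boldsymbol\mu_{k+1}$. Let $\mathbf D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ be the diagonal of $\boldsymbol\Sigma$, assumed positive, and let $\mathbf R$ be the correlation matrix. A set $T\subset\{1,\dots,n-1\}$ of candidate change-points cuts the sample into a collection $\mathcal P(T)$ of integer intervals. Wang, Zou, Wang and Yin [18] introduced the criterion

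$$\mathrm{SIC}(T)=\sum_{I\in\mathcal P(T)}\sum_{i\in I}\|\widehat{\mathbf D}^{-1/2}(\mathbf X_i-\bar{\mathbf X}_I)\|^2+|T|(p+\xi),\tag{2}$$

where $\bar{\mathbf X}_I$ is the average over $I$, $\xi\ge0$ is a tuning constant, and $\widehat{\mathbf D}$ has the moving-range entries

$$\widehat\sigma_j^2=\frac1{2(n-1)}\sum_{i=2}^n(X_{ji}-X_{j,i-1})^2.\tag{3}$$

They chose (3) because mean changes make the pooled variance inconsistent. Their consistency theorem treats a bounded number of change-points and assumes $p/n^2\to0$. They close by asking whether ultra-high dimensions can be handled without sparsity.

Other work on high-dimensional segmentation largely avoids this issue. Least squares for panel data [2] and the U-statistic methods of [17] are not invariant to rescaling individual variables. The theory in [12, 14] takes the variances as known. In that setting, Pilliat *et al.* [12] showed that the optimal energy for detecting dense changes with spacing $\lambda$ is of order $\sqrt{p\log(n/\lambda)}+\log(n/\lambda)$. Rank methods [19] are scale-invariant but measure changes on a different scale. For tests, the bias caused by estimated variances is well recognized, and it is handled by recentering or by leaving observations out [5, 11, 16, 18]. In a test, however, the bias is a single number. In (2) it is a function of the segmentation, and the minimizer adapts to it. We have found no study of the resulting estimator.

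This paper makes two contributions. First, we describe the minimizer of (2) when $p/n^2\to\infty$. Standardization by (3) creates a weak serial correlation that is absent from the data. Strong serial dependence is a known source of spurious breaks [1]; here a correlation of order $1/n$ produces a number of breaks proportional to $n$, placed on a lattice. We find the period of the lattice, the number of its defects when the period is two, and the penalty needed to suppress all false detections. Second, we give a scale-invariant criterion that is free of this effect. Under conditions (C1)–(C4) below, it extends the admissible dimension from $o(n^2)$ to $\exp(n^{1-\nu})$, allows $K$ to grow, and needs no sparsity of the changes.

Section 2 analyzes (2), and Sec. 3 presents the new criterion. Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Spurious Change-Points

### 2.1. *Expansion of the criterion*

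Limits are taken as $n\to\infty$, and all parameters may depend on $n$. Let

$$\lambda_n=\min_{0\le k\le K}(\tau_{k+1}^*-\tau_k^*),\qquad \delta_{n,p}=\min_{1\le k\le K}\|\mathbf D^{-1/2}(\boldsymbol\mu_{k+1}-\boldsymbol\mu_k)\|^2 .$$

We use the following conditions.

- (C1) The $\boldsymbol\varepsilon_i$ are i.i.d. Their components are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms.
- (C2) The largest eigenvalue $\lambda_{\max}(\mathbf R)$ is bounded.
- (C3) $\log p=O(n^{1-\nu})$ for some $\nu\in(0,1)$.
- (C4) $\max_{j,k,l}|\mu_{jk}-\mu_{jl}|/\sigma_j$ is bounded, and $\lambda_n\ge2$.

**Remark 1.** Condition (C1) is the noise model of [18]. Condition (C2) is stronger than their conditions on $\mathbf R$ and gives $\operatorname{tr}(\mathbf R^2)\asymp p$. For fixed $K$, the first part of (C4) is a scale-free form of their assumption of bounded changes.

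Let $\boldsymbol\epsilon_i=\mathbf D^{-1/2}\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_i$, and let $\kappa=p^{-1}\sum_jE\epsilon_{j1}^4$ be the average kurtosis. For an interval $I$, put

$$W_I=\frac1{|I|}\Big\|\sum_{i\in I}\boldsymbol\epsilon_i\Big\|^2-p,\qquad \omega(I)=3-\frac2{|I|}+\frac{\kappa-1}{2|I|}\,|I\cap\{1,n\}| .$$

**Theorem 1.** *Suppose that* (C1)–(C3) *hold and $K=0$. With probability tending to one, simultaneously for all $T$,*

$$\mathrm{SIC}(T)=c_0-\sum_{I\in\mathcal P(T)}\Big\{\frac pn\,\omega(I)-\xi+W_I+r_I\Big\},\tag{4}$$

*where $c_0$ does not depend on $T$, and*

$$\max_I|Er_I|=O(p/n^2),\qquad \max_I\operatorname{var}(r_I)=O(p/n),\qquad \max_I|r_I-Er_I|=o_p(\sqrt p).$$

The term $\omega$ has a simple origin. A variable whose neighboring observations happen to agree has a small $\widehat\sigma_j^2$ and receives a large weight in (2). The standardized noise thus acquires a lag-one covariance of about $1/n$. Summed over the variables, this competes with $W_I$, which is of order $\sqrt p$, and it dominates once $p\gg n^2$. The constant 3 is the one that turns $(n-1)p$ into $(n+2)p$ in the centering of the test in [18]. The dependence on $|I|$, which is negligible for that test, determines the segmentation.

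### 2.2. *Periodic segmentation*

Let $\widehat T$ be any minimizer of (2) over all sets $T$, including the empty set, and let $\widehat K=|\widehat T|$. This is the problem solved by the PELT algorithm [8]. Define

$$\gamma_m=3-\frac2m-\frac2{m+1},\qquad m\ge1 .$$

This sequence begins $0,\ 4/3,\ 11/6,\ 21/10$ and increases to 3.

**Theorem 2.** *Suppose that* (C1)–(C3) *hold, $K=0$, $p/n^2\to\infty$ and $n\xi/p\to\gamma\in[0,\infty)$.*

(i) *If $\gamma_{m-1}<\gamma<\gamma_m$ for some $m\ge2$, then the segments of $\widehat T$ whose length differs from $m$ have total length $O_p(1+n^3/p)$. In particular, $\widehat K/n\to1/m$ in probability.*

(ii) *Suppose further that $p/(n^2\log n)\to\infty$ and $\kappa\to\kappa_0$, and put $\gamma^*=\max\{3,(\kappa_0+1)/2\}$. Then $\Pr(\widehat K=0)$ tends to one if $\gamma>\gamma^*$, and to zero if $\gamma<\gamma^*$.*

Raising the penalty therefore lengthens the period in unit steps, at values that depend neither on the noise distribution nor on $\mathbf R$. Call a segment a *defect* if its length differs from the period. When $p$ is of order $n^3$ or larger, the number of defects is bounded in probability. The next theorem shows, for period two, that the order $n^3/p$ is exact below that dimension. It also covers penalties with $\gamma=0$.

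**Theorem 3.** *Suppose that* (C1) *and* (C2) *hold, $K=0$ and $p=o(n^3)$. Let*

$$h=\frac12\min\Big\{\xi,\ \frac{4p}{3n}-\xi\Big\},$$

*and assume $h/\sqrt p\to\infty$. Then $\widehat K/n\to1/2$ in probability, and the number $N$ of segments of $\widehat T$ whose length is not two satisfies*

$$N=\frac{n\operatorname{tr}(\mathbf R^2)}{4h^2}\{1+o_p(1)\}.$$

For example, take $\xi=2.5\{\operatorname{tr}(\mathbf R^2)\}^{1/2}(\log n)^{1.1}$, the population version of the penalty recommended in [18]. If $n^2(\log n)^{2.2}\ll p\ll n^3$, the criterion cuts pure noise into pairs, apart from asymptotically $n/\{6.25(\log n)^{2.2}\}$ defects.

**Remark 2.** Consecutive observations can be paired in two ways. A defect switches between them at cost $h$, while the noise favors one or the other locally. The proof turns this into a reduction to the ground state of a random-field Ising chain. For that model, the scale of the spacing between switches is due to Imry and Ma [7], and their description by extrema of a random walk appears in [6]. We evaluate the ground state by the reflection method used for truncated variation [10].

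### 2.3. *Bounded searches and other variance estimators*

The theorem in [18] concerns data with change-points and a search limited to $1\le|T|\le\bar K$. Neither feature prevents overfitting.

**Proposition 1.** *Suppose that* (C1)–(C4) *hold, $1\le K<\bar K$ are fixed, $\lambda_n\to\infty$, $\kappa\le5$ and $\sum_k\|\mathbf D^{-1/2}(\boldsymbol\mu_{k+1}-\boldsymbol\mu_k)\|^2=o(p)$. If $p/(n^2\log n)\to\infty$ and $\limsup n\xi/p<3$, then with probability tending to one every minimizer of* (2) *over $1\le|T|\le\bar K$ has $\bar K$ points.*

This applies to Gaussian noise with $\mathbf R=\mathbf I$, $p\asymp n^a$ for $2<a<3$, $\lambda_n\asymp n$, bounded jumps of squared norm $\sqrt p$, and the recommended penalty. These choices satisfy all the assumptions of [18, Theorem 3] except $p/n^2\to0$. The exponent 2 in that assumption is therefore sharp.

One might instead replace (3) by another quadratic estimator $\widehat\sigma_j^2=\sum_{i,k}a_{ik}X_{ji}X_{jk}$. Consider positive semidefinite matrices $\mathbf A=(a_{ik})$ with

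$$\mathbf A\mathbf 1=\mathbf 0,\qquad\operatorname{tr}\mathbf A=1,\qquad\max_i\sum_k|a_{ik}|=O(1/n).\tag{5}$$

Let $\mathbf 1_H$ be the indicator vector of $H=\{1,\dots,\lfloor n/2\rfloor\}$. The bias of the estimator under a unit change at the midpoint is $\mathbf 1_H^\top\mathbf A\mathbf 1_H$.

**Proposition 2.** *Suppose that* (C1)–(C3) *hold and $K=0$. Let* (2) *use an estimator that satisfies* (5) *and $\mathbf 1_H^\top\mathbf A\mathbf 1_H\to0$. If $p/n^2\to\infty$ and $\limsup n\xi/p<2$, then $\Pr(\widehat K\ge1)\to1$.*

Within this class, every estimator that is robust to a mean change causes false detections under a penalty $p+o(p/n)$.

## 3. Estimation in Ultra-High Dimension

### 3.1. *A modified criterion*

Proposition 2 suggests giving up consistency of the variance estimator. We standardize by the pooled variances,

$$\widetilde\sigma_j^2=\frac1{n-1}\sum_{i=1}^n(X_{ji}-\bar X_j)^2,\qquad\widetilde X_{ji}=X_{ji}/\widetilde\sigma_j .$$

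These are symmetric functions of the observations, so the vectors $\widetilde{\mathbf X}_i$ remain exchangeable within each true segment. Their noise level, however, is no longer $p$, and it may differ between segments. We estimate it locally by

$$\widehat a_i=(\widetilde{\mathbf X}_i-\widetilde{\mathbf X}_{i-1})^\top(\widetilde{\mathbf X}_i-\widetilde{\mathbf X}_{i+1}),$$

with indices taken modulo $n$. Products of this form appear in the variance estimator of the test in [18], and they are used in [4] to debias the $K$-means criterion. We minimize

$$\mathrm{SIC}^\circ(T)=\sum_{I\in\mathcal P(T)}\Big\{\sum_{i\in I}\|\widetilde{\mathbf X}_i-\bar{\widetilde{\mathbf X}}_I\|^2+\frac1{|I|}\sum_{i\in I}\widehat a_i\Big\}+|T|\,\xi\tag{6}$$

over all $T$. The criterion is invariant to shifting and rescaling each variable. It is additive over segments, so dynamic programming minimizes it in $O(n^2p)$ operations.

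### 3.2. *Consistency*

**Theorem 4.** *Suppose that* (C1)–(C4) *hold, with no restriction on $K$. There is a constant $C$, depending only on the bounds in these conditions, with the following property. If*

$$C\big(\sqrt{p\log n}+\log n\big)\le\xi\le\lambda_n\delta_{n,p}/C,$$

*then with probability tending to one every minimizer of* (6) *has exactly $K$ points $\widetilde\tau_1<\dots<\widetilde\tau_K$, and*

$$\max_{1\le k\le K}|\widetilde\tau_k-\tau_k^*|\le C\xi/\delta_{n,p}.$$

*For $K=0$, only the lower bound on $\xi$ is needed.*

The required energy $\lambda_n\delta_{n,p}$ is of order $\sqrt{p\log n}+\log n$. When $\lambda_n\le n^{1-c}$ for a fixed $c>0$, this matches the dense rate that [12] obtained with known variance and independent variables. By comparison, [18] requires $\lambda_n\delta_{n,p}\gg\sqrt p\log n$, bounded $K$ and $p=o(n^2)$. Under (C1)–(C4), Theorem 4 thus answers the estimation part of their closing question.

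**Remark 3.** A bias expansion of fixed order leaves an error bound of the form $pn^{-r}$, which exceeds $\sqrt p$ when $p$ grows faster than every power of $n$. The proof of Theorem 4 uses exact symmetries instead. They make the bias vanish on intervals without a change and keep it proportional to the signal on all other intervals.

## 4. Concluding Remarks

Beyond $p=n^2$, moving-range standardization can impose its own periodic structure on a segmentation. Using the moving ranges in the penalty removes the effect without changing the order of the required signal.

Our results are asymptotic, and we report no simulations. They assume independence over time and a bounded correlation spectrum, and they do not cover the screening step of [18]. We have not treated the transition values $\gamma_m$, $m\ge2$, in general, nor found the constant in the defect count for periods above two. The constant in Theorem 4 is not explicit, so a data-driven choice of $\xi$ remains to be developed.

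## Appendix A. Proofs of Theorems

By invariance we take $\sigma_j=1$. Write $\boldsymbol\epsilon_i=\boldsymbol\Gamma\boldsymbol\varepsilon_i$, where $\boldsymbol\Gamma\boldsymbol\Gamma^\top=\mathbf R$. The vector $\mathbf x_j=(\epsilon_{j1},\dots,\epsilon_{jn})^\top$ has i.i.d. standardized entries that are uniformly sub-Gaussian. The constants $c,C>0$ may change from line to line, and $\|\cdot\|_q$ denotes the $L^q$ norm. Put $\theta=p/n$ and $\mathbf u_I=|I|^{-1/2}\mathbf 1_I$.

We use the Hanson–Wright inequality [13]: if $\mathbf y$ has independent, centered, uniformly sub-Gaussian entries, then

$$\Pr\big(|\mathbf y^\top\mathbf B\mathbf y-E\mathbf y^\top\mathbf B\mathbf y|>t\big)\le2\exp\big\{-c\min(t^2/\|\mathbf B\|_F^2,\ t/\|\mathbf B\|)\big\}.$$

With (C2), it gives for every fixed $q$

$$\max_I\|W_I\|_q=O(\sqrt p),\qquad\max_I|W_I|=O_p\big(\sqrt{p\log n}+\log n\big).\tag{A.1}$$

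Together with the sub-Gaussian bound for linear forms, it also shows that each variance estimator used below is within $1/4$ of its mean for all $j$, outside an event of probability at most $Cpe^{-cn}\to0$. These means are at least one. Fix a bounded function $\phi$ on $\mathbb R$ with two bounded continuous derivatives and $\phi(t)=1/t$ for $t\ge1/2$. We may and do replace the reciprocal of each variance estimator by its image under $\phi$.

For a polynomial $P(\mathbf x)=\mathbf x^\top\mathbf B\mathbf x+\mathbf b^\top\mathbf x+b_0$ with $\mathbf B$ symmetric, define

$$[P]=\|\mathbf B\|_F+\|\mathbf b\|+|\operatorname{tr}\mathbf B+b_0|,\qquad[P]_i=\|\mathbf B_{i\cdot}\|+|b_i| .$$

Then $\sum_{i=1}^n[P]_i^2\le[P]^2$. The first two lemmas control the fluctuation and the mean of a standardized quadratic form.

**Lemma A.1.** *Assume* (C1)–(C3). *Let $P_j,Q_j$ be polynomials of degree at most two with $[Q_j]\le Cn^{-1/2}$, and let $v_j\in\mathbb R$. Put*

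$$G=\sum_jP_j(\mathbf x_j)\{\phi(v_j+Q_j(\mathbf x_j))-\phi(v_j)\},\qquad S^2=\sum_j[P_j]^2 .$$

*Then $\operatorname{var}(G)\le CS^2/n$ and $\Pr(|G-EG|>n^{-\nu/4}S)\le Cn^{-3}$.*

**Proof.** Let $f_j(\mathbf x_j)$ be the $j$th summand. Let $\mathbf y$ have independent, centered, uniformly sub-Gaussian entries, all but at most one of variance one. In every fixed $L^q$ we have $P(\mathbf y)=O([P])$ and $\partial_iP(\mathbf y)=O([P]_i)$, and also $|\partial_i^2P|\le2[P]_i$. The product rule and Hölder's inequality give

$$\|\partial_if_j(\mathbf y)\|_q+\|\partial_i^2f_j(\mathbf y)\|_q\le C_qc_{ji},\qquad c_{ji}=[P_j]_i[Q_j]+[P_j][Q_j]_i .$$

Note that $\sum_{j,i}c_{ji}^2\le CS^2/n$.

Let $G^{li}$ be $G$ with $\varepsilon_{li}$ replaced by an independent copy $\varepsilon_{li}'$, and put $\Delta_{li}=\varepsilon_{li}'-\varepsilon_{li}$. Taylor's formula with integral remainder gives

$$G^{li}-G=\Delta_{li}g_{li}+\rho_{li},\qquad g_{li}=\sum_j\Gamma_{jl}\,\partial_if_j(\mathbf x_j),\qquad\|\rho_{li}\|_q\le C_q\sum_j\Gamma_{jl}^2c_{ji}.$$

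The rows of $\boldsymbol\Gamma$ have norm one, and $\|\boldsymbol\Gamma\|\le C$. By the Cauchy–Schwarz inequality, $\sum_{l,i}(\sum_j\Gamma_{jl}^2c_{ji})^2\le CS^2/n$. Moreover, $\sum_{l,i}g_{li}^2\le C\sum_{j,i}(\partial_if_j(\mathbf x_j))^2$, whose $L^q$ norm is at most $C_qS^2/n$.

For $q\ge2$, the moment form of the Efron–Stein inequality [3, Theorem 2] and Jensen's inequality give

$$\|G-EG\|_q\le C\sqrt q\,\Big\|\Big\{\sum_{l,i}(G^{li}-G)^2\Big\}^{1/2}\Big\|_q .$$

Since $\|\max_{l,i}|\Delta_{li}|\|_{2q}\le C_q\sqrt{\log(np)}$, the right side is at most $C_qS\sqrt{\log(np)/n}\le C_qSn^{-\nu/2}$. Markov's inequality with $q=12/\nu$ proves the tail bound.

For the variance, let $g_{li}^0$ be $g_{li}$ evaluated with $\varepsilon_{li}$ set to zero. It is independent of $\Delta_{li}$, and $g_{li}-g_{li}^0$ satisfies the same moment bounds as $\rho_{li}$. Hence

$$E\Delta_{li}^2g_{li}^2\le CEg_{li}^2+C\Big(\sum_j\Gamma_{jl}^2c_{ji}\Big)^2 .$$

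Summing and taking $q=2$ in the Efron–Stein inequality completes the proof. □

**Lemma A.2.** *Let $\mathbf A$ satisfy* (5), *and let $\varsigma_j=E\epsilon_{j1}^3$ and $\kappa_j=E\epsilon_{j1}^4$. Under* (C1), *uniformly in $j$ and in unit vectors $\mathbf u$,*

$$\begin{aligned}E\{(\mathbf u^\top\mathbf x_j)^2\phi(\mathbf x_j^\top\mathbf A\mathbf x_j)\}={}&1+2\operatorname{tr}(\mathbf A^2)-2\mathbf u^\top\mathbf A\mathbf u+(\kappa_j-3)\sum_ia_{ii}(a_{ii}-u_i^2)\\&+2\varsigma_j^2\Big(\sum_iu_ia_{ii}\Big)^2+O(n^{-2}).\end{aligned}$$

**Proof.** Put $Z=(\mathbf u^\top\mathbf x_j)^2$ and $d=\mathbf x_j^\top\mathbf A\mathbf x_j-1$. We have $\phi(1+d)=1-d+d^2-d^3+O(d^4)$ for all real $d$, and $EZd^4=O(n^{-2})$. Since $EZ=1$ and $Ed=0$,

$$\begin{aligned}EZd&=2\mathbf u^\top\mathbf A\mathbf u+(\kappa_j-3)\textstyle\sum_iu_i^2a_{ii},&Ed^2&=2\operatorname{tr}(\mathbf A^2)+(\kappa_j-3)\textstyle\sum_ia_{ii}^2,\\EZd^2&=Ed^2+\operatorname{cum}(Z,d,d),&EZd^3&=Ed^3+3\,EZd\,Ed^2+\operatorname{cum}(Z,d,d,d).\end{aligned}$$

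The first two quantities are $O(1/n)$.

By the Leonov–Shiryaev formula [9], a joint cumulant of products is a sum, over the partitions of their factors that connect all the products, of the products of the block cumulants. Here a block contributes only if it has at least two factors, all with the same time index. Regard the blocks as vertices and each copy of $\mathbf A$ as an edge. The two factors of $Z$ attach two weights $\mathbf u$ to vertices.

For $Z$ and $k$ copies of $d$, the graph is either connected or has two components with one weight each. In each component, choose a spanning tree, bound the other edges by $C/n$, and sum over the tree using the row-sum bound in (5). A connected graph contributes $O(n^{-k})$, because the matrix $(|a_{ik}|)$ has operator norm $O(1/n)$. A graph with two components contributes $O\{(\sum_i|u_i|)^2n^{-k}\}=O(n^{1-k})$. Thus $\operatorname{cum}(Z,d,d,d)=O(n^{-2})$. The same argument without weights gives $Ed^3=O(n\cdot n^{-3})$.

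For $k=2$, each component of a disconnected graph has three factors, which must form one block. There are two such partitions, so

$$\operatorname{cum}(Z,d,d)=2\varsigma_j^2\Big(\sum_iu_ia_{ii}\Big)^2+O(n^{-2}).$$

Collecting terms proves the lemma. □

**Proof of Theorem 1.** Let $G_I=\sum_j(\mathbf u_I^\top\mathbf x_j)^2\phi(\widehat\sigma_j^2)$. Up to a term free of $T$, the sum of squares in (2) equals $-\sum_{I\in\mathcal P(T)}G_I$.

For (3), $a_{ii}=1/(n-1)$ except at $i=1,n$, where it is half as large. With $\ell=|I|$ and $b=|I\cap\{1,n\}|$, the following identities hold up to $O(n^{-2})$:

$$\operatorname{tr}(\mathbf A^2)=\frac3{2n},\qquad\mathbf u_I^\top\mathbf A\mathbf u_I=\frac{2-b}{2n\ell},\qquad\sum_ia_{ii}(a_{ii}-u_{Ii}^2)=\frac b{2n\ell},\qquad\Big(\sum_iu_{Ii}a_{ii}\Big)^2=\frac\ell{n^2}.$$

Lemma A.2 yields $EG_I=p+\theta\omega(I)+\beta|I|+O(p/n^2)$, where $\beta=2n^{-2}\sum_j\varsigma_j^2$. Define

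$$r_I=G_I-p-W_I-\theta\omega(I)-\beta|I| .$$

The terms $\beta|I|$ sum to $\beta n$ for every $T$, so (4) holds. The quantity $G_I-p-W_I$ has the form in Lemma A.1, with $v_j=1$ and $[P_j]=2$. That lemma and a union bound over the at most $n^2$ intervals give the remaining assertions. □

The next lemma is deterministic. For $\chi\in\{-1,1\}^n$, let $J(\chi)$ be its number of sign changes.

**Lemma A.3.** *Let $y_1,\dots,y_n\in\mathbb R$ and $g>0$. Set $z_0=0$, let $z_i$ be the point of $[-g,g]$ nearest to $z_{i-1}+y_i$, and put $w_i=z_{i-1}+y_i-z_i$ and $V=\sum_i|w_i|$. Then*

$$2gV+\sum_iw_i^2+z_n^2=\sum_iy_i^2+2\sum_iz_{i-1}y_i.\tag{A.2}$$

*The sum of the $y_i$ over any $k$ disjoint intervals is at most $V+2gk$. Moreover,*

$$\Phi(g):=\max_\chi\Big\{\frac12\sum_i\chi_iy_i-gJ(\chi)\Big\}\quad\text{satisfies}\quad|\Phi(g)-V/2|\le g/2 .$$

**Proof.** If $w_i\neq0$, then $z_i=g\operatorname{sign}(w_i)$. Hence $(z_{i-1}+y_i)^2=z_i^2+2g|w_i|+w_i^2$, and summing gives (A.2). The second assertion follows from $y_i=w_i+z_i-z_{i-1}$. Summation by parts gives

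$$\sum_i\chi_iy_i=\sum_i\chi_iw_i+\sum_{i<n}(\chi_i-\chi_{i+1})z_i+\chi_nz_n .$$

The two sums on the right total at most $V+2gJ(\chi)$. Equality holds if $\chi_i$ is the sign of the first nonzero $w_k$ with $k\ge i$, and $\chi$ is continued as a constant after the last nonzero $w_k$. □

**Proof of Theorem 2.** (i) Put $f(\ell)=(3-\xi/\theta)/\ell-2/\ell^2$ and $e(\ell)=\ell\{f(m)-f(\ell)\}$. For every $T$,

$$\sum_{I\in\mathcal P(T)}\{\theta(3-2/|I|)-\xi\}=n\theta f(m)-\theta\sum_{I\in\mathcal P(T)}e(|I|).$$

Let $N(T)$ be the number of defects. In (4), the boundary terms of $\omega$ and the means $Er_I$ contribute $O(\theta)$ in total. The sum of $|r_I-Er_I|$ over all intervals of length $m$ is $O_p(\sqrt{np})$. With probability tending to one, every other centered remainder is at most $\sqrt p$ in absolute value. Thus $\widehat T$ maximizes a function $\mathcal O$ that satisfies, uniformly in $T$,

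$$\Big|\mathcal O(T)-\sum_{I\in\mathcal P(T)}\{W_I-\theta e(|I|)\}\Big|\le N(T)\sqrt p+O_p(\theta+\sqrt{np}).\tag{A.3}$$

Since $f(\ell+1)-f(\ell)=(\xi/\theta-\gamma_\ell)/\{\ell(\ell+1)\}$, there is $c>0$ such that $e(\ell)\ge c\ell$ for all $\ell\ne m$ and large $n$. Fix $\eta=c/8$, and note that $\sqrt p=o(\theta)$.

For each residue class modulo $m$, the variables $W_I$ of consecutive intervals of length $m$ are independent and centered. Apply Lemma A.3 to them with $g=\eta\theta$. Taking expectations in (A.2) gives $EV=O(np/\theta)$. The segments of length $m$ in any $T$ form at most $N(T)+1$ runs, each within one class. Their $W_I$ therefore sum to at most $O_p(np/\theta)+2\eta\theta\{N(T)+1\}$.

For the defects, (A.1) gives the following bound, in which the sum runs over all intervals:

$$E\sum_I(|W_I|-\eta\theta|I|)_+\le n\sum_{\ell\ge1}\frac{Cp^2}{(\eta\theta\ell)^3}=o(np/\theta).$$

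Let $L$ be the total length of the defects of $\widehat T$, so that $N(\widehat T)\le L$. Combining these bounds and using $2\sqrt{np}\le\theta+np/\theta$, we get

$$\mathcal O(\widehat T)\le-(c-4\eta)\theta L+O_p(\theta+np/\theta).$$

The set $T_0$ of multiples of $m$ below $n$ has $\mathcal O(T_0)=O_p(\theta+\sqrt{np})$. From $\mathcal O(\widehat T)\ge\mathcal O(T_0)$ we conclude that $L=O_p(1+np/\theta^2)=O_p(1+n^3/p)$, which is $o_p(n)$.

(ii) Now $\max_I(|W_I|+|r_I|)=o_p(\theta)$. An interior segment has $\omega(I)<3$, and a segment containing exactly one of $1,n$ has $\omega(I)=3+(\kappa-5)/(2|I|)$. If $|T|=1$, one of the two end segments has length at least $n/2$. Hence, uniformly over nonempty $T$,

$$\mathrm{SIC}(\emptyset)-\mathrm{SIC}(T)\le\theta|T|\{\gamma^*-\gamma+o_p(1)\}.$$

Conversely, this difference is $\theta\{3-\gamma+o_p(1)\}$ for $T=\{\lfloor n/2\rfloor\}$, and $\theta\{(\kappa_0+1)/2-\gamma+o_p(1)\}$ for $T=\{1\}$. □

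**Proof of Theorem 3.** Put $\Lambda=n\operatorname{tr}(\mathbf R^2)/(4h)$. We have $\sqrt p\ll h\le\theta/3\ll\sqrt{np}$, so $\theta+\sqrt{np}=o(\Lambda)$. The derivation of (A.3) applies with $m=2$, and

$$\theta e(\ell)=(\ell-2)\{\theta(1-1/\ell)-\xi/2\}\ge|\ell-2|\,h .$$

Equality holds at some $\ell_0\in\{1,3\}$. Let $M(T)=\sum_{I\in\mathcal P(T)}\big||I|-2\big|$.

*Step 1: reduction to signs.* Let $Y_i=\boldsymbol\epsilon_i^\top\boldsymbol\epsilon_{i+1}$ for $i<n$, $Y_n=0$ and $y_i=(-1)^iY_i$. The $y_i$ are one-dependent martingale differences, with $Ey_i^2=\operatorname{tr}(\mathbf R^2)$ and $\|y_i\|_6\le C\sqrt p$ for $i<n$.

Given $T$, set $\chi_i^T=(-1)^{a+1}$ on each segment $I=(a,b]$. This sign changes only after a segment of odd length, so $J(\chi^T)\le N(T)\le M(T)$. Define

$$\rho_I=W_I-\frac12\sum_{i\in I}\{W_{\{i\}}+Y_i+(-1)^{a+1}y_i\}.$$

Then $\rho_I=0$ if $|I|=2$. In general, $\|\rho_I\|_6\le C\sqrt{p|I|}$ by (A.1) and Burkholder's inequality. For fixed $\eta>0$,

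$$E\sum_I(|\rho_I|-\eta h|I|/6)_+\le C_\eta\, n\sum_{\ell\ge1}\frac{(p\ell)^3}{(h\ell)^5}=o(\Lambda).$$

Also $\ell\le3|\ell-2|$ for $\ell\neq2$. Subtract from $\mathcal O$ the term $\frac12\sum_i(W_{\{i\}}+Y_i)$, which is free of $T$. Then (A.3) gives, uniformly in $T$,

$$\Big|\mathcal O(T)-\frac12\sum_i\chi_i^Ty_i+\theta\sum_{I\in\mathcal P(T)}e(|I|)\Big|\le\eta hM(T)+o_p(\Lambda).\tag{A.4}$$

*Step 2: the optimum over signs.* Apply Lemma A.3 with $g=th$, where $t>0$ is fixed. In (A.2) we have $\sum_iy_i^2=n\operatorname{tr}(\mathbf R^2)\{1+o_p(1)\}$, $\sum_iz_{i-1}y_i=O_p(h\sqrt{np})=o_p(np)$ and $z_n^2=o(np)$. Since $|w_i|\le|y_i|$,

$$\sum_iw_i^2\le\eta hV+\sum_iy_i^2\,1\{|y_i|>\eta h\}=\eta hV+o_p(np).$$

As $\eta$ is arbitrary,

$$\Phi(th)=\Lambda/t+o_p(\Lambda).\tag{A.5}$$

*Step 3: from signs to a segmentation.* Given any $\chi$, build $T$ from left to right. At the current endpoint $a$, append a segment of length two if $\chi_{a+1}=(-1)^{a+1}$, and of length $\ell_0$ otherwise. Truncate the last segment at $n$.

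The sequence $\chi$ changes sign between the starting points of any two successive segments of the second kind. There are therefore at most $J(\chi)+1$ of them, and $M(T)\le J(\chi)+2$. The sequences $\chi^T$ and $\chi$ differ only within those segments, or at the second point of a pair inside which $\chi$ changes sign. This makes at most $4J(\chi)+3$ positions. The truncation costs $O(\theta)$, and $\sum_i(|y_i|-\eta h)_+=o_p(\Lambda)$. By (A.4),

$$\mathcal O(\widehat T)\ge\Phi\big((1+5\eta)h\big)-o_p(\Lambda).$$

By (A.5), and since $\eta$ is arbitrary, $\mathcal O(\widehat T)\ge\Lambda-o_p(\Lambda)$.

*Step 4: counting defects.* Put $\bar J=hJ(\chi^{\widehat T})/\Lambda$ and $\bar M=hM(\widehat T)/\Lambda$, so that $\bar J\le\bar M$. For fixed $t,\eta>0$, (A.4), (A.5) and Step 3 imply

$$1\le1/t+t\bar J-(1-\eta)\bar M+o_p(1).$$

For $t<1-\eta$, this gives $(1-\eta-t)\bar M\le1/t-1+o_p(1)$. For $t>1$, it gives $(t-1+\eta)\bar J\ge1-1/t-o_p(1)$. Letting $\eta\to0$ and then $t\to1$ shows that $\bar J$ and $\bar M$ tend to one in probability. Hence $N=(\Lambda/h)\{1+o_p(1)\}$. Finally, $|n-2(\widehat K+1)|\le M(\widehat T)=o_p(n)$. □

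In the presence of changes, let $\mathbf m_j=(EX_{j1},\dots,EX_{jn})^\top$. Let $\mathbf v_{jI}$ have entries $m_{ji}-\bar m_{jI}$ for $i\in I$ and zero elsewhere.

**Proof of Proposition 1.** The signal adds $2\mathbf m_j^\top\mathbf A\mathbf x_j+\mathbf m_j^\top\mathbf A\mathbf m_j$ to $\widehat\sigma_j^2$. In every fixed $L^q$ this is $O(n^{-1}\sum_k|\mu_{j,k+1}-\mu_{jk}|)$. By the Cauchy–Schwarz inequality, these bounds sum over $j$ to $o(\theta)$. Thus $EG_I$ changes by $o(\theta)$ uniformly in $I$, and Lemma A.1 still applies to $G_I$.

The cost of $I$ also acquires the term

$$U_I=\sum_j\phi(\widehat\sigma_j^2)\big(\|\mathbf v_{jI}\|^2+2\mathbf v_{jI}^\top\mathbf x_j\big),$$

which vanishes if the mean is constant on $I$. The entries of $\mathbf v_{jI}$ sum to zero, so a first-order expansion of $\phi$ gives

$$E\{\phi(\widehat\sigma_j^2)\mathbf v_{jI}^\top\mathbf x_j\}=-\varsigma_j\sum_i(\mathbf v_{jI})_ia_{ii}+O(\|\mathbf v_{jI}\|/n)=O(\|\mathbf v_{jI}\|/n).$$

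Put $S_I^2=\sum_j\|\mathbf v_{jI}\|^2$. By Lemma A.1 and the sub-Gaussian bound for $\sum_j\mathbf v_{jI}^\top\mathbf x_j$, with probability tending to one, for all $I$,

$$U_I\ge S_I^2/2-CS_I\big(\sqrt p/n+\sqrt{\log n}\big)\ge-o(\theta).$$

Since $\kappa\le5$, we have $\omega(I)\le3$ for every segment of a nonempty $T$. Therefore, uniformly over $1\le|T|\le\bar K$,

$$\mathrm{SIC}(T)\ge c_0-(|T|+1)(3\theta-\xi)-o_p(\theta).$$

A set of $\bar K$ points that contains the true change-points and has diverging segment lengths attains this bound up to $o_p(\theta)$. As $3\theta-\xi\ge c\theta$, no smaller set is optimal. □

**Proof of Proposition 2.** Splitting at the midpoint reduces the sum of squares by $G_H+G_{H^c}-G_{(0,n]}$. Apply Lemma A.2 to the three terms. The quantities $\mathbf u_I^\top\mathbf A\mathbf u_I$ are $o(1/n)$. The skewness terms have a nonnegative total, by the Cauchy–Schwarz inequality. Variable $j$ thus contributes to the mean reduction at least

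$$1+2\operatorname{tr}(\mathbf A^2)+(\kappa_j-3)\Big(\sum_ia_{ii}^2-\frac1n\Big)-o(1/n)\ge1+\frac2n-o(1/n).$$

Here we used $\kappa_j\ge1$ and $\operatorname{tr}(\mathbf A^2)\ge\sum_ia_{ii}^2\ge1/n$. By (A.1) and Lemma A.1, the reduction has standard deviation $O(\sqrt p)=o(\theta)$. It therefore exceeds $p+\xi$ with probability tending to one. □

For Theorem 4 we need a second deterministic lemma. Its proof uses local comparisons of the kind employed in [15].

**Lemma A.4.** *Consider a piecewise constant sequence in a Euclidean space, with change-points $\tau_1^*,\dots,\tau_K^*$, segment lengths at least $\lambda$ and squared jumps at least $\delta$. Let $B_I$ be its sum of squared deviations from its average over $I$. There is an absolute constant $\eta>0$ with the following property. If $0<\xi\le\eta\lambda\delta$ and*

$$|H_I-B_I|\le\eta(B_I+\xi)\quad\text{for all intervals }I,$$

*then every minimizer of $\sum_{I\in\mathcal P(T)}H_I+\xi|T|$ has $K$ points, the $k$th within $8\xi/\delta$ of $\tau_k^*$. For $K=0$, the upper bound on $\xi$ is not needed.*

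**Proof.** The function $B_I$ is nonnegative and superadditive. If $I$ consists of $r$ and $r'$ points from two adjacent true segments, then $B_I$ is $rr'/(r+r')$ times the squared jump.

Suppose a fitted segment $I$ has $k\ge1$ true change-points inside it. Splitting at them cannot improve the criterion, so $(1-\eta)B_I\le k\xi+(k+2)\eta\xi$, and hence $B_I\le2k\xi$. If $k\ge3$, then $I$ contains $k-1$ whole true segments, and

$$B_I\ge\lfloor(k-1)/2\rfloor\lambda\delta/2\ge k\lambda\delta/8,$$

which is a contradiction. Thus $B_I\le4\xi$ for every fitted segment.

It follows that each $\tau_k^*$ has a fitted point within $\Delta=8\xi/\delta\le8\eta\lambda$. Let $t_k$ be a nearest one, and put $t_0=0$ and $t_{K+1}=n$. These points are strictly increasing. Suppose that $r\ge1$ further fitted points lie between $t_k$ and $t_{k+1}$. Delete them, and move $t_k,t_{k+1}$ to $\tau_k^*,\tau_{k+1}^*$.

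If $k\ge1$, the fitted segment $I=(u,t_k]$ becomes $I'=(u,\tau_k^*]$, and $u<\tau_k^*$ by the choice of $t_k$. We claim that $B_I\ge(1-8\eta)B_{I'}$. This is clear if $I'\subset I$ or $B_{I'}=0$. Otherwise, since $u\ge t_{k-1}\ge\tau_{k-1}^*-\Delta$, the interval $I'$ meets exactly two true segments. It contains the whole of the second, of which $I$ omits at most a fraction $8\eta$. The two-segment formula proves the claim.

Since $B_I\le4\xi$, we obtain $H_{I'}\le H_I+C\eta\xi$. The same holds on the right. In between, $r+1$ segments with $H_I\ge-\eta\xi$ are replaced by one with $H_I\le\eta\xi$. The criterion changes by at most $-r\xi+(r+C)\eta\xi$, which is negative for small $\eta$. This contradicts optimality. □

**Proof of Theorem 4.** Now let $\mathbf A=(\mathbf I-\mathbf 1\mathbf 1^\top/n)/(n-1)$. Then $\widetilde\sigma_j^2=v_j+Q_j(\mathbf x_j)$, where

$$v_j=1+\mathbf m_j^\top\mathbf A\mathbf m_j,\qquad Q_j(\mathbf x)=\mathbf x^\top\mathbf A\mathbf x-1+2\mathbf m_j^\top\mathbf A\mathbf x .$$

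By (C4), $1\le v_j\le C$ and $[Q_j]\le Cn^{-1/2}$. Write $\langle\mathbf y,\mathbf z\rangle_\phi=\sum_j\phi(\widetilde\sigma_j^2)y_jz_j$, and let $\|\cdot\|_\phi^2$ be the associated quadratic form. The term in braces in (6) is

$$F_I=\frac1{2|I|}\sum_{i,k\in I}\|\mathbf X_i-\mathbf X_k\|_\phi^2+\frac1{|I|}\sum_{i\in I}\widehat a_i .$$

We compare it with $B_I=\sum_j\|\mathbf v_{jI}\|^2/v_j$.

*Step 1: the mean.* By exchangeability, for $i\ne k$ the expectation $E\|\mathbf X_i-\mathbf X_k\|_\phi^2$ depends only on the true segments $a=a(i)$ and $b=a(k)$ that contain $i$ and $k$. Denote it by $D_{ab}$, and put

$$\alpha_i=D_{a(i)a(i)}/2,\qquad d_{ab}=D_{ab}-(D_{aa}+D_{bb})/2 .$$

Since $\lambda_n\ge2$, one neighbor of $i$ lies in the same true segment as $i$. The identity

$$2\widehat a_i=\|\mathbf X_i-\mathbf X_{i-1}\|_\phi^2+\|\mathbf X_i-\mathbf X_{i+1}\|_\phi^2-\|\mathbf X_{i-1}-\mathbf X_{i+1}\|_\phi^2$$

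therefore gives $E\widehat a_i=\alpha_i$ exactly. Consequently,

$$EF_I=\sum_{i\in I}\alpha_i+\frac1{2|I|}\sum_{i,k\in I}d_{a(i)a(k)}.\tag{A.6}$$

For $a\ne b$, choose distinct $i,i'$ in segment $a$ and distinct $k,k'$ in segment $b$. Polarization gives $d_{ab}=E\langle\mathbf X_i-\mathbf X_k,\mathbf X_{i'}-\mathbf X_{k'}\rangle_\phi$. Fix $j$, and put $\zeta=\epsilon_{ji}-\epsilon_{jk}$ and $\zeta'=\epsilon_{ji'}-\epsilon_{jk'}$. Let $S_0$ be the sample variance of variable $j$ after the observations in each of the pairs $(i,k)$ and $(i',k')$ are replaced by their average. Define

$$g(t,t')=E\Big[(t+\zeta)(t'+\zeta')\,\phi\Big(S_0+\frac{(t+\zeta)^2+(t'+\zeta')^2}{2(n-1)}\Big)\Big].$$

The contribution of variable $j$ to $d_{ab}$ is $g(t,t)$ at $t=\mu_{ja}-\mu_{jb}$.

Exchanging $\epsilon_{ji}$ and $\epsilon_{jk}$ reverses the sign of $\zeta$ and leaves $S_0$ and $\zeta'$ unchanged. Hence $g(0,t')=0$, and likewise $g(t,0)=0$. Differentiation gives, uniformly for bounded $t,t'$,

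$$\partial_t\partial_{t'}g=E\phi(\widetilde\sigma_j^2)+O(1/n)=1/v_j+O(n^{-1/2}).$$

Integrating twice and summing over $j$, we obtain

$$d_{ab}=\{1+O(n^{-1/2})\}\sum_j(\mu_{ja}-\mu_{jb})^2/v_j .$$

The last term of (A.6) is therefore $\{1+O(n^{-1/2})\}B_I$.

*Step 2: the fluctuation.* Define

$$H_I=F_I-\sum_{i\in I}\big\{\alpha_i+\|\boldsymbol\epsilon_i\|_\phi^2-E\|\boldsymbol\epsilon_i\|_\phi^2\big\}.$$

Replacing $F_I$ by $H_I$ does not change the minimizers, and $EH_I=\{1+O(n^{-1/2})\}B_I$. Up to a nonrandom term, $H_I=\sum_j\phi(\widetilde\sigma_j^2)P_{jI}(\mathbf x_j)$, where

$$P_{jI}(\mathbf x_j)=\|\mathbf v_{jI}\|^2+2\mathbf v_{jI}^\top\mathbf x_j-(\mathbf u_I^\top\mathbf x_j)^2+\frac1{|I|}\sum_{i\in I}(X_{ji}-X_{j,i-1})(X_{ji}-X_{j,i+1}).$$

The quadratic part of $P_{jI}$ has trace zero and bounded Frobenius norm. By (C4), its linear part has norm at most $2\|\mathbf v_{jI}\|+C$. Its constant term is $\|\mathbf v_{jI}\|^2$. Thus $(\sum_j[P_{jI}]^2)^{1/2}\le C(\sqrt p+B_I)$.

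By Lemma A.1, with probability tending to one, replacing $\phi(\widetilde\sigma_j^2)$ by $1/v_j$ changes $H_I-EH_I$ by at most $Cn^{-\nu/4}(\sqrt p+B_I)$ for all $I$. What remains is a centered quadratic form in the $\varepsilon_{li}$ plus a linear form. By (C2), the matrix of the former has Frobenius norm $O(\sqrt p)$ and bounded operator norm. The coefficients of the latter have squared norm $O(B_I+p)$. The Hanson–Wright and sub-Gaussian inequalities, with a union bound, now give

$$|H_I-B_I|\le Cn^{-\nu/4}B_I+C\sqrt{B_I\log n}+C\big(\sqrt{p\log n}+\log n\big)$$

for all $I$, with probability tending to one.

Let $\eta$ be the constant of Lemma A.4. For large $n$, the right side is at most $\eta B_I+C_\eta(\sqrt{p\log n}+\log n)$. Apply that lemma in the Euclidean norm with weights $1/v_j$, in which the squared jumps are at least $c\,\delta_{n,p}$. The theorem follows once its constant $C$ is large enough. □
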